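\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\VR}[1]{\mathbf{V}_{\R}(#1)}
\newcommand{\VC}[1]{\mathbf{V}_{\C}(#1)}
\newcommand{\Lie}{\mathcal{L}_{\bF}}
\newcommand{\rga}{\mathtt{RGA}_o}
\newcommand{\Exact}{\textnormal{\textsc{Exact}}}
\newcommand{\System}{\textnormal{\textsc{System}}}
\newcommand{\TotReal}{\textnormal{\textsc{TotReal}}}
\newcommand{\Inside}{\textnormal{\textsc{Inside}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
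\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Finding Algebraic Invariants of Polynomial Dynamical Systems Within a Given Degree Bound Is NEXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a polynomial vector field on $\R^n$ and a number $d$, is there a polynomial of degree at most $d$ whose real zero set is a nonempty proper invariant? We prove that this problem is NEXP-hard, even for fields of degree at most $23$ and $d\le n$. Under the exponential time hypothesis, the doubly exponential dependence on $n$ of template search is optimal for it. If the polynomial must define a totally real variety, singly exponential time suffices for fields of any fixed degree. For each fixed $d\ge 4$ the unrestricted problem is $\exists\forall\R$-hard.
\end{abstract}

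\section{Introduction}

A safety proof for a system of ordinary differential equations (ODEs) usually rests on an \emph{invariant}, a set of states that no trajectory leaves. Finding the invariant is the expensive part. The standard tool is a \emph{template}: one writes down a polynomial of degree $d$ with unknown coefficients and solves for the coefficients that make its zero set invariant \cite{SSM,LZZ,GP}.

Simmons and Platzer \cite{SP} approach this task by differential elimination. Their algorithm $\rga$ treats the unknown coefficients as variables with derivative zero and returns the largest invariant \emph{inside} the zero set of the template. They also single out \emph{totally real} varieties as a class on which invariants are cheaper to handle. Their degree bound for $\rga$ is a tower of exponentials, and they ask for singly exponential elimination and a cheaper treatment of parameters \cite[Sect.~6]{SP}. The lower bound they quote for invariant generation is NP-hardness \cite{GP}. This leaves a wide gap. The full template of degree $d$ in $n$ variables has $\binom{n+d}{d}$ parameters, so even a singly exponential elimination procedure takes doubly exponential time in $n$ when $d$ is proportional to $n$.

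We determine when the second exponential can be removed. It can be removed for the existence question behind $\rga$, and also when we ask for a totally real hypersurface that is itself invariant. It is essentially unavoidable when we ask for an arbitrary member of the template that is itself invariant. That problem is NEXP-hard, and under the exponential time hypothesis (ETH) its cost for $d\le n$ grows as $2^{2^{\Theta(n)}}$. The lower bounds need no initial set, unsafe set or special template. The input is just a vector field and a degree bound. Table~\ref{summary} collects the results.

\begin{table}[h]
\centering
\caption{Results for vector fields of degree at most a fixed $\delta\ge 23$. Running times omit a factor polynomial in the input length.}\label{summary}
\smallskip
\begin{tabular}{|p{3.6cm}|p{4.0cm}|p{3.6cm}|}\hline
Condition on $g\neq 0$, $\deg g\le d$ & $d\le n$ part of the input & $d$ fixed\\ \hline
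$\VR{g}$ is a nonempty invariant & NEXP-hard; time $2^{2^{O(n)}}$, optimal under ETH & $\exists\R$-complete for $d=2,3$; $\exists\forall\R$-hard for $d\ge4$\\ \hline
The same, and $\VC{g}$ is totally real & time $2^{n^{O(1)}}$ & in $\exists\R$\\ \hline
$\VR{g}$ contains a nonempty invariant & time $2^{n^{O(1)}}$ & time $2^{n^{O(1)}}$\\ \hline
\end{tabular}
\end{table}

No trajectory performs a computation in our reduction. An invariant of low degree is closed under two operations: following the flow, and adding any point that polynomials of low degree cannot separate from it. We arrange that each alternation of the two operations carries out one step of a nondeterministic machine. A low-degree invariant then has to record a whole accepting run.

\paragraph{Structure of the Paper}
Section~\ref{background} defines the problems and reviews standard tools. Sections~\ref{fields} and~\ref{bounds} contain the new results. Theorem~\ref{graphthm} builds a vector field whose low-degree invariants inside a given variety reflect the connected components of a semialgebraic graph. Theorem~\ref{confine} removes the need for that variety. The main lower bound is Theorem~\ref{main}. Theorem~\ref{upper} gives the upper bounds, which follow routinely from known tools, and Theorem~\ref{fixed} treats fixed degree. Section~\ref{related} discusses related work and Section~\ref{conclusion} concludes. The one statement marked `(Appendix)' is proved in Section~\ref{appendix}, after the references.

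\section{Mathematical Background}\label{background}

\subsection{Algebraic Invariants and Lie Derivatives}

We write $\VR{B}$ and $\VC{B}$ for the real and complex zero sets of $B\subseteq\R[\bx]$, where $\bx=(x_1,\dots,x_n)$. A polynomial vector field $\bF=(f_1,\dots,f_n)$ has Lie derivative $\Lie g=\sum_i f_i\,\partial g/\partial x_i$.

\begin{definition}
A set $X\subseteq\R^n$ is an \emph{invariant} of $\bF$ if every solution of $\bx'=\bF(\bx)$ that starts in $X$ stays in $X$ for as long as it exists. The set is \emph{nontrivial} if $\emptyset\ne X\ne\R^n$. It is \emph{defined in degree $d$} if $X=\VR{B}$ for some set $B$ of real polynomials of degree at most $d$.
\end{definition}

Solutions are analytic, so a polynomial that vanishes on an arc of a trajectory vanishes on the whole trajectory. In particular, an algebraic invariant contains the past as well as the future of each of its points.

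We use the following multiplicity estimate, which sharpens one of Gabrielov \cite{Gab}. The cited statement concerns points where $\bF$ does not vanish. At the other points the claim is trivial.

\begin{theorem}[{Multiplicity estimate \cite[Thm.~2]{Bin}}]\label{mult}
Let $\deg\bF\le\delta$, $\deg g\le d$ and $K=2^{n+1}(d+(n-1)\delta)^n$. If $\Lie^j g(\ba)=0$ for $0\le j\le K$, then $g$ vanishes on the trajectory through $\ba$.
\end{theorem}

\subsection{Totally Real Hypersurfaces}

A complex variety defined over $\R$ is \emph{totally real} if its real points are Zariski dense in it. A real polynomial \emph{changes sign} if it takes both positive and negative values. We call $g$ a \emph{Darboux polynomial} if $g$ divides $\Lie g$. In that case $\VR{g}$ is invariant.

\begin{theorem}[{Sign-changing criterion \cite[Thm.~4.5.1]{BCR}}]\label{sign}
An irreducible $p\in\R[\bx]$ changes sign if and only if it divides every polynomial that vanishes on $\VR{p}$, that is, if and only if $\VC{p}$ is totally real.
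\end{theorem}

\begin{lemma}\label{darboux}
Let $g\in\R[\bx]$ be nonconstant and let $p$ be an irreducible factor of $g$.
\begin{enumerate}
\item If $\VC{g}$ is totally real, then $p$ changes sign.
\item If $\VR{g}$ is invariant and $p$ changes sign, then $p$ is a Darboux polynomial.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the squarefree part of $g$ as $ph$, so that $p\nmid h$.

1. If $f$ vanishes on $\VR{p}$, then $fh$ vanishes on $\VR{g}$ and hence on $\VC{g}$. Thus $ph\mid fh$, so $p\mid f$. Now apply Theorem~\ref{sign}.

2. By invariance, $\Lie(ph)=h\,\Lie p+p\,\Lie h$ vanishes on $\VR{g}\supseteq\VR{p}$. By Theorem~\ref{sign} it is divisible by $p$. Hence $p\mid\Lie p$.
\end{proof}

\subsection{Four Generation Problems}

Fix a constant $\delta$. The input to each problem below is a vector field $\bF$ on $\R^n$ of degree at most $\delta$, given by the list of all its rational coefficients, and an integer $d\ge1$ in unary. We write $L$ for the input length and $N=\binom{n+d}{d}$ for the size of the full template. Implied constants may depend on $\delta$.

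\begin{definition}
The four problems ask whether the following objects exist.
\begin{itemize}
\item \Exact: a polynomial $g\in\R[\bx]$ of degree at most $d$ such that $\VR{g}$ is a nontrivial invariant.
\item \System: a nontrivial invariant defined in degree $d$.
\item \TotReal: a polynomial $g$ as in \Exact\ such that $\VC{g}$ is totally real.
\item \Inside: a nonzero $g\in\R[\bx]$ of degree at most $d$ such that $\VR{g}$ contains a nonempty invariant.
\end{itemize}
\end{definition}

When $\rga$ is run on the full template, its output describes a set of pairs consisting of a state and a parameter vector \cite[Thm.~96, Sect.~4.2]{SP}. The problem \Inside\ asks whether this set has a real point with nonzero parameter vector.

\subsection{Real Arithmetic and Complexity}

The classes $\exists\R$ and $\exists\forall\R$ consist of the problems that reduce in polynomial time to the truth of sentences over $\R$ with the indicated quantifier prefix \cite{SS}. NEXP is nondeterministic time $2^{L^{O(1)}}$. ETH \cite{IP} implies that 3-SAT with $v$ variables cannot be decided in time $2^{o(v)}$.

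\begin{theorem}[Renegar \cite{Ren}]\label{renegar}
Consider a sentence over $\R$ with a fixed number of quantifier blocks, of sizes $k_1,k_2,\dots$. Suppose it involves $s$ polynomials of degree at most $D\ge2$. Its truth can be decided in time $(sD)^{O(k_1k_2\cdots)}$ times a polynomial in its length.
\end{theorem}

\begin{lemma}[{Quartic encoding; cf.\ \cite[Lemma~1.6]{SS}}]\label{quartic}
Let $\psi(\bx)$ be an existential formula with $\lambda$ symbols, where each variable or rational constant counts as one symbol. In polynomial time one can compute $E\in\Q[\bx,\by]$ of degree at most $4$, with $O(\lambda)$ variables $\by$, such that $\psi(\bx)$ is equivalent to $\exists\by\,E(\bx,\by)=0$.
\end{lemma}
\begin{proof}
Write the matrix of $\psi$ using only $\wedge$, $\vee$ and atoms $f=0$, $f>0$. Replace $f>0$ by $fy^2-1=0$ with a new variable $y$. Replace $f_1=0\wedge f_2=0$ by $f_1^2+f_2^2=0$, and $f_1=0\vee f_2=0$ by $f_1f_2=0$. Introducing a variable for the result of each arithmetic operation gives $O(\lambda)$ quadratic equations. Let $E$ be the sum of their squares.
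\end{proof}

\subsection{Algebraically Independent Solutions}

We need linear ODEs all of whose solutions are algebraically independent. The next lemma is a variant of Shamsuddin's criterion for simple derivations \cite{Sha,Leq}.

\begin{lemma}[Appendix]\label{indep}
Let $R$ be $\R[t]$ or $\R[t,e^t,e^{-t}]$, with derivation $d/dt$. Let $\alpha_i,\beta_i\in\R[t]$, $1\le i\le k$, satisfy $\beta_i\ne0$ and $\deg\alpha_i>\deg\beta_i$. Suppose that $\alpha_i-\alpha_j$ is nonconstant for $i\ne j$. If elements $\eta_1,\dots,\eta_k$ of a differential ring extension of $R$ satisfy $\eta_i'=\alpha_i\eta_i+\beta_i$, then they are algebraically independent over $R$.
\end{lemma}

\section{Vector Fields with Prescribed Invariants of Low Degree}\label{fields}

\subsection{Example: A Hidden Sign}

Put $p_0=1$ and consider the equations
\[
p_j=z_j^2\,p_{j-1}\quad(1\le j\le m),\qquad p_m=1 .
\]
They have degree at most $3$ and force $\sigma:=z_1\cdots z_m$ to be $1$ or $-1$. Their solution set therefore splits into two halves. However, no equations of degree less than $m/2$ define one half alone. This follows by restricting to the points with all $p_j=1$ and using a standard fact about parity (cf.\ \cite{Smo}).

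\begin{lemma}\label{parity}
Let $m>2d$ and $\varepsilon\in\{\pm1\}$. If a polynomial $g(\bz)$ of degree at most $d$ vanishes at all $\bz\in\{\pm1\}^m$ with $z_1\cdots z_m=\varepsilon$, then it vanishes on all of $\{\pm1\}^m$.
\end{lemma}
\begin{proof}
On the cube we have $g=-\varepsilon z_1\cdots z_m\,g$. Reduce both sides using $z_j^2=1$. The left side involves only multilinear monomials of degree at most $d$. The right side involves only multilinear monomials of degree at least $m-d>d$. Multilinear monomials are linearly independent on the cube, so both sides are zero.
\end{proof}

The sign can be revealed selectively. Given a polynomial $q$ in other variables, adjoin coordinates for the products $q^jz_1\cdots z_j$. Where $q\ne0$, the last of them determines $\sigma$. Where $q=0$, they all vanish and Lemma~\ref{parity} still applies.

\subsection{From Graphs to Vector Fields}

\begin{definition}
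Let $\ba,\bb$ be $k$-tuples and $\by$ a $k'$-tuple of variables. A polynomial $E\in\Q[\ba,\bb,\by]$ \emph{presents} an undirected graph with vertex set $\R^k$ if $\ba$ and $\bb$ are adjacent exactly when $E(\ba,\bb,\by)=0$ for some $\by\in\R^{k'}$. A connected component, in the sense of graph theory, is \emph{safe} if all its vertices have first coordinate $0$.
\end{definition}

\begin{theorem}[Graph simulation]\label{graphthm}
Let $E$ have degree at most $4$ and present a graph, and let $d\ge1$. In time polynomial in $d$ and the size of $E$ one can construct a vector field $\bG$ of degree at most $8$ and a finite set $A$ of polynomials of degree at most $6$, in $2k+k'+12d+7$ variables, such that the following hold.
\begin{enumerate}
\item If $\bG$ has a nonempty invariant $X\subseteq\VR{A}$ defined in degree $d$, then the graph has a safe component.
\item If the graph has a safe component defined in degree $e\ge1$, then $\bG$ has a nonempty invariant $X\subseteq\VR{A}$ defined in degree $\max(6,2e)$.
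\end{enumerate}
\end{theorem}

\noindent\emph{Informal summary.} There are two registers $\ba$ and $\bb$. The hidden sign decides which register stores a vertex, and the other register sweeps through all possible values. The sign is invisible at time $0$ if the two registers hold adjacent vertices. A low-degree invariant must then contain a point with the opposite sign, at which the neighbor is the stored vertex.

\smallskip
\noindent\emph{Detailed description.} Let $m=2d+1$. The \emph{base variables} are $t,\ba,\bb,\by$ and $z_1,\dots,z_m$. The \emph{auxiliary variables} are $p_j,u_{q,j},w_{q,j}$, where $1\le j\le m$ and $q$ ranges over the two polynomials $t$ and $E$. Put $p_0=u_{q,0}=w_{q,0}=1$. Let $Y$ be the real variety defined by
\begin{equation}\label{Yeq}
p_j=z_j^2p_{j-1},\qquad u_{q,j}=q\,u_{q,j-1},\qquad w_{q,j}=q\,z_j\,w_{q,j-1},\qquad p_m=1 .
\end{equation}
On $Y$ we have
\begin{equation}\label{aux}
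p_j=(z_1\cdots z_j)^2,\qquad u_{q,j}=q^j,\qquad w_{q,j}=q^jz_1\cdots z_j,
\end{equation}
and $\sigma=z_1\cdots z_m\in\{\pm1\}$. Define linear forms
\[
\chi_q^{\pm}=\tfrac12\,(u_{q,m}\pm w_{q,m}).
\]
On $Y$, the form $\chi_q^{\pm}$ equals $q^m$ where $\sigma=\pm1$ and vanishes where $\sigma=\mp1$. Let $A$ consist of the equations \eqref{Yeq} together with $\chi_t^+a_1$ and $\chi_t^-b_1$. These have degree at most $6$.

Put $\omega_j=(4d+1)^j$ for $j<m$ and $\omega_m=-(\omega_1+\dots+\omega_{m-1})$. Let $\Omega_j=\omega_1+\dots+\omega_j$, so that $\Omega_m=0$. On the base variables, $\bG$ is given by
\begin{gather*}
t'=1,\qquad z_j'=\omega_jz_j,\qquad y_i'=i\,t\,y_i+1,\\
a_i'=\chi_t^-\cdot(i\,t\,a_i+1),\qquad b_i'=\chi_t^+\cdot(i\,t\,b_i+1),
\end{gather*}
where $i$ is the integer index. Let $\dot q$ be the derivative of $q$ according to these equations. It has degree at most $6$. On the auxiliary variables, $\bG$ is given by
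\[
p_j'=2\Omega_jp_j,\qquad u_{q,j}'=j\,\dot q\,u_{q,j-1},\qquad w_{q,j}'=\Omega_jw_{q,j}+j\,\dot q\,z_j\,w_{q,j-1}.
\]
Thus $\deg\bG\le8$, and all coefficients have polynomial bit length.

The variety $Y$ is the disjoint union of the \emph{leaves}
\[
Y^+(\bc)=Y\cap\{\sigma=1,\ \ba=\bc\},\qquad Y^-(\bc)=Y\cap\{\sigma=-1,\ \bb=\bc\}\qquad(\bc\in\R^k).
\]
Since $t$ takes nonzero values on each leaf, $Y^\pm(\bc)\subseteq\VR{A}$ if and only if $c_1=0$.

\begin{lemma}\label{leaves}
Every leaf is an invariant of $\bG$. An invariant defined in degree $d$ contains every leaf that it meets.
\end{lemma}
\begin{proof}
We treat $Y^+(\bc)$. For $Y^-(\bc)$, exchange $\ba$ with $\bb$ and change the sign of $z_m$.

Starting from a point of the leaf, use $t$ as time, keep $\ba=\bc$, and solve the linear equations
\begin{equation}\label{linear}
z_j'=\omega_jz_j,\qquad b_i'=i\,t^{m+1}b_i+t^m,\qquad y_i'=i\,t\,y_i+1 .
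\end{equation}
Define the auxiliary variables by \eqref{aux}. The product $\sigma$ stays equal to $1$ because $\Omega_m=0$. So this curve lies in the leaf, and $\chi_t^+=t^m$, $\chi_t^-=0$ along it. Differentiating \eqref{aux} shows that the curve solves all equations of $\bG$. By uniqueness it is the trajectory, and the leaf is invariant.

Now let $g$ have degree at most $d$ and vanish on this trajectory. Substituting \eqref{aux} and $\ba=\bc$ gives a polynomial of degree at most $2d$ in each $z_j$. Substituting also $z_m=(z_1\cdots z_{m-1})^{-1}$, we find that on the leaf
\[
g=\sum_{\gamma}g_\gamma(t,\bb,\by)\,z_1^{\gamma_1}\cdots z_{m-1}^{\gamma_{m-1}},\qquad \gamma\in\{-2d,\dots,2d\}^{m-1},
\]
with polynomials $g_\gamma$. On the trajectory, the monomial indexed by $\gamma$ is a nonzero constant times $\exp(t\sum_j\gamma_j\omega_j)$. The integers $\sum_j\gamma_j\omega_j$ are distinct, by uniqueness of balanced expansions in base $4d+1$. By Lemma~\ref{indep} and \eqref{linear}, the functions $b_i(t),y_i(t)$ are algebraically independent over $\R[t,e^t,e^{-t}]$. Hence every $g_\gamma$ is zero, and $g$ vanishes on the leaf.
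\end{proof}

\begin{proof}[Proof of Theorem~\ref{graphthm}]
1. By Lemma~\ref{leaves}, $X$ is a nonempty union of leaves. Let $S$ be the set of all $\bc$ such that $X$ contains $Y^+(\bc)$ or $Y^-(\bc)$. Since $X\subseteq\VR{A}$, every $\bc\in S$ has $c_1=0$. It suffices to show that $S$ is closed under adjacency.

Suppose $Y^+(\bc)\subseteq X$ and $\tilde\bc$ is adjacent to $\bc$. Choose $\by_0$ with $E(\bc,\tilde\bc,\by_0)=0$. Consider the $2^m$ points of $Y$ with
\[
t=0,\qquad \ba=\bc,\qquad \bb=\tilde\bc,\qquad \by=\by_0,\qquad \bz\in\{\pm1\}^m .
\]
All of them have $p_j=1$ and $u_{q,j}=w_{q,j}=0$ for $j\ge1$, so they differ only in $\bz$. Those with $\sigma=1$ lie in $X$. By Lemma~\ref{parity}, the defining polynomials of $X$ vanish at all $2^m$ points. Thus $X$ meets $Y^-(\tilde\bc)$, and so $\tilde\bc\in S$. If instead $Y^-(\bc)\subseteq X$, argue in the same way with a zero of $E(\tilde\bc,\bc,\by)$.

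2. Let $S=\VR{B}$ be a safe component, where the elements of $B$ have degree at most $e$. Put
\[
X=\bigcup_{\bc\in S}\bigl(Y^+(\bc)\cup Y^-(\bc)\bigr).
\]
This is a nonempty invariant contained in $\VR{A}$. We claim that it is defined by \eqref{Yeq} and the polynomials
\begin{equation}\label{Xeq}
\chi_E^+\,f(\ba),\qquad \chi_E^-\,f(\bb),\qquad f(\ba)\,\tilde f(\bb)\qquad(f,\tilde f\in B).
\end{equation}
These vanish on $X$. Conversely, take a point of $Y$ at which they vanish, say with $\sigma=1$. If $E\ne0$ there, then $\chi_E^+\ne0$ and so $\ba\in S$. If $E=0$, then $\ba$ and $\bb$ are adjacent. The products in \eqref{Xeq} show that one of them lies in $S$, and so both do. In either case the point lies in $Y^+(\ba)\subseteq X$. The case $\sigma=-1$ is symmetric.
\end{proof}

\subsection{Removing the Constraint}

Theorem~\ref{graphthm} only concerns invariants inside $\VR{A}$. We now modify the field so that a trajectory that does not stay in this variety satisfies no equation of low degree.

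\begin{theorem}[Confinement]\label{confine}
Let $\bG$ be a vector field on $\R^n$ of degree at most $8$, let $A$ be a finite set of polynomials of degree at most $6$, both over $\Q$, and let $d\ge1$. In polynomial time one can construct a vector field $\bF$ on $\R^{n+2}$ of degree at most $23$ such that the following hold.
\begin{enumerate}
\item If $X\subseteq\VR{A}$ is a nonempty algebraic invariant of $\bG$, then $X\times\{0\}\times\R$ is a nontrivial invariant of $\bF$.
\item If $\bF$ has a nontrivial invariant defined in degree $d$, then $\bG$ has a nonempty invariant contained in $\VR{A}$ and defined in degree $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use coordinates $(\bx,s,r)$ on $\R^{n+2}$. Put $\lambda_i=(d+1)^i$ and
\[
\mu=\Bigl(s^2+\sum_{f\in A}f(\bx)^2\Bigr)\bigl(1+\|\bx\|^2\bigr)^4 .
\]
Then $\deg\mu\le20$. Define $\bF$ by
\[
x_i'=G_i(\bx)+\mu s\,(\lambda_i r x_i+1),\qquad s'=\mu\,(1+s^2),\qquad r'=\mu s .
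\]
The zero set of $\mu$ is $\VR{A}\times\{0\}\times\R$, and there $\bF=(\bG,0,0)$. This gives part 1.

For part 2 we first prove a claim: \emph{no nonzero polynomial $g$ of degree at most $d$ vanishes on the trajectory through a point $(\bx_0,s_0,r_0)$ with $s_0\ne0$.}

Where $s\ne0$ we have $\mu s\ne0$, so we may use $r$ as time:
\[
\frac{ds}{dr}=\frac{1+s^2}{s},\qquad \frac{dx_i}{dr}=\lambda_irx_i+1+\epsilon_i,\qquad \epsilon_i=\frac{G_i}{\mu s}.
\]
The first equation gives $1+s^2=(1+s_0^2)e^{2(r-r_0)}$. So $|s|\ge|s_0|$ for $r\ge r_0$, and $s$ is asymptotic to a nonzero constant times $e^r$. Since $\deg G_i\le8$, there is a constant $C$ with $|\epsilon_i|\le C|s|^{-3}$ for all $\bx$. The equations for the $x_i$ are therefore linear up to bounded terms. Hence the solution exists for all $r\ge r_0$, and $\epsilon_i=O(e^{-3r})$ along it.

Variation of constants gives real numbers $\kappa_i$ such that, as $r\to\infty$,
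\[
x_i(r)=\kappa_ie^{\lambda_ir^2/2}-\int_r^\infty e^{\lambda_i(r^2-\xi^2)/2}\,d\xi+O(e^{-3r}).
\]
Let $I=\{i\mid\kappa_i\ne0\}$. For $i\in I$ we have $x_i\sim\kappa_ie^{\lambda_ir^2/2}$. For $i\notin I$, integration by parts shows that $x_i$ has the asymptotic expansion
\[
\eta_i=-\frac1{\lambda_ir}\sum_{j\ge0}\frac{(-1)^j\,1\cdot3\cdots(2j-1)}{(\lambda_ir^2)^j}\in\R((1/r)).
\]
These formal series satisfy $\eta_i'=\lambda_ir\eta_i+1$. By Lemma~\ref{indep} they are algebraically independent over $\R[r]$. So any nonzero polynomial in $r$ and the $x_i$ with $i\notin I$ has a nonzero asymptotic expansion. It is thus asymptotic to $c\,r^\nu$ for some $c\ne0$ and some integer $\nu$.

Now write
\[
g=\sum_{\gamma,j}g_{\gamma,j}\bigl(r,(x_i)_{i\notin I}\bigr)\;s^j\prod_{i\in I}x_i^{\gamma_i}.
\]
Each term with $g_{\gamma,j}\ne0$ is asymptotic to a function
\[
c\,r^{\nu}\exp\Bigl(\tfrac12r^2\sum_{i\in I}\gamma_i\lambda_i+jr\Bigr),\qquad c\ne0 .
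\]
Since $0\le\gamma_i\le d$, different terms have different pairs $(\sum_i\gamma_i\lambda_i,\,j)$. The term whose pair is lexicographically largest dominates the others. Hence $g\ne0$ for large $r$, which proves the claim.

Let $X$ be a nontrivial invariant of $\bF$ defined in degree $d$. By the claim, $s$ vanishes on $X$. By invariance so does $s'$, and hence so does $\mu$. Thus $X\subseteq\VR{A}\times\{0\}\times\R$, and the trajectories in $X$ are trajectories of $\bG$ with $r$ constant. For a value $r_0$ attained on $X$, the set $\{\bx\mid(\bx,0,r_0)\in X\}$ is the required invariant of $\bG$.
\end{proof}

\section{Bounds on Invariant Generation}\label{bounds}

\subsection{The Lower Bound}

We use nondeterministic machines with two stacks over the alphabet $\{0,\dots,\Gamma-1\}$. An empty stack is regarded as an infinite supply of the blank symbol $0$. Each instruction applies in one state and moves to a given state. In doing so it pushes a given symbol onto one stack, pops a given symbol from one stack, or leaves the stacks alone. The accepting state has an instruction that changes nothing. Such machines simulate one-tape nondeterministic Turing machines with constant slowdown.

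\begin{proposition}\label{machine}
Fix such a machine. Given a word $w$ and an integer $\ell\ge3$, put $d=4\ell$. In time polynomial in $|w|+\ell$ one can construct a vector field $\bF$ of degree at most $23$ in $n$ variables, with $d\le n=O(\ell)$, such that the following hold.
\begin{enumerate}
\item If the machine can accept $w$ in fewer than $2^\ell$ steps, then $(\bF,d)$ is a positive instance of \Exact.
\item Otherwise, $(\bF,d)$ is a negative instance of \System.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Coding the machine.} As in \cite{Moo,KCG}, code a stack with symbols $s_1,s_2,\dots$, read from the top, by $\sum_is_i\Gamma^{-i}\in[0,1)$. A configuration is coded by a vector $\bc\in\R^3$ that holds the number of the state and the two stack codes. Let $\bc_0\in\Q^3$ code the initial configuration for $w$.

Pushing the symbol $s$ sends a stack code $x$ to $(x+s)/\Gamma$. Popping $s$ requires $s\le\Gamma x<s+1$ and sends $x$ to $\Gamma x-s$. A change of state is a translation. Number the instructions $0,\dots,J-1$. Instruction $j$ thus has a semialgebraic guard $U_j\subseteq\R^3$ and an \emph{invertible} affine map $M_j$ of $\R^3$. It applies to the configuration coded by $\bc$ exactly when $\bc\in U_j$, and then $M_j\bc$ codes the result.

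We add one register $\xi$ for the future choices and one register $\zeta$ for the past ones, in the manner of a history tape \cite{Ben}. On $W=\R^3\times[0,1)^2$ define
\[
\phi(\bc,\xi,\zeta)=\Bigl(M_j\bc,\ J\xi-j,\ \frac{\zeta+j}{J}\Bigr),\qquad j=\lfloor J\xi\rfloor .
\]
The map $\phi$ sends the part of $W$ with $\lfloor J\xi\rfloor=j$ bijectively onto the part with $\lfloor J\zeta\rfloor=j$. So it is a bijection of $W$.

\emph{The graph.} Let $T=2^\ell$, and identify $\bi\in\{0,1\}^\ell$ with the integer it represents in binary. The vertex set is $\R^{1+\ell+5}$. Call a vertex \emph{legal} if it has the form $(0,\bi,\bc,\xi,\zeta)$ and
\begin{itemize}
\item $\bi\in\{0,1\}^\ell$, $(\bc,\xi,\zeta)\in W$ and $\bc\in U_{\lfloor J\xi\rfloor}$;
\item if $\bi=0$, then $\bc=\bc_0$;
\item if $\bi=T-1$, then the state in $\bc$ is the accepting state.
\end{itemize}
There are two kinds of edges. For $0\le\bi<T-1$ and $\mathbf v\in W$, join $(0,\bi,\mathbf v)$ to $(0,\bi+1,\phi(\mathbf v))$. Also join every vertex that is not legal to $(1,0,\dots,0)$. Adjacency is expressed by a quantifier-free formula with $O(\ell)$ symbols. By Lemma~\ref{quartic}, the graph is presented by a polynomial of degree at most $4$ in $O(\ell)$ variables. Apply Theorem~\ref{graphthm} and then Theorem~\ref{confine}, both with $d=4\ell$, to obtain $\bF$. The number of variables satisfies $d\le n=O(\ell)$.

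\emph{Part 1.} Pad an accepting run with idle steps so that it uses $T$ instructions $j_0,\dots,j_{T-1}$, the last one idle. Let
\[
\mathbf v_0=\Bigl(\bc_0,\ \sum_{\nu=0}^{T-1} j_\nu J^{-\nu-1},\ 0\Bigr),\qquad
S=\{(0,\bi,\phi^{\bi}(\mathbf v_0))\mid 0\le\bi<T\}.
\]
All vertices of $S$ are legal. Since $\phi$ is a bijection, $S$ is an entire component, and it is safe. The map $\bi\mapsto\phi^{\bi}(\mathbf v_0)$ agrees on $\{0,1\}^\ell$ with a vector $\mathbf P(\bi)$ of multilinear polynomials. So $S$ is defined in degree $\ell$, by the equations
\[
a_1=0,\qquad i_\nu^2=i_\nu\quad(1\le\nu\le\ell),\qquad \mathbf v=\mathbf P(\bi).
\]
By Theorem~\ref{graphthm}(2) and Theorem~\ref{confine}(1), $\bF$ has a nontrivial invariant defined in degree $2\ell$. The sum $g$ of the squares of its defining polynomials has degree at most $d$.

\emph{Part 2.} Suppose $\bF$ has a nontrivial invariant defined in degree $d$. By Theorem~\ref{confine}(2) and Theorem~\ref{graphthm}(1), the graph has a safe component. All its vertices are legal. Since $\phi$ is a bijection, we can walk backward and forward from any one of them. Hence the component contains $(0,\bi,\phi^{\bi}(\mathbf v_0))$ for some $\mathbf v_0\in W$ and all $0\le\bi<T$. Legality and induction on $\bi$ show that these vertices code a run on $w$ that is in the accepting state after $T-1$ steps.
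\end{proof}

\begin{theorem}[Lower bound for invariant generation]\label{main}
Restrict \Exact\ and \System\ to vector fields of degree at most $23$ and to $d\le n$.
\begin{enumerate}
\item Both problems are NEXP-hard under polynomial-time many-one reductions. In particular, neither belongs to NP.
\item Assuming ETH, there is an $\varepsilon>0$ such that neither problem can be decided in time $2^{2^{\varepsilon n}}L^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
A positive instance of \Exact\ is a positive instance of \System. So the two problems agree on the instances of Proposition~\ref{machine}.

1. For a language in NEXP, apply Proposition~\ref{machine} to a machine that accepts it, with $\ell$ a suitable polynomial in $|w|$. The last assertion follows from the nondeterministic time hierarchy theorem.

2. Use a machine that accepts 3-SAT in polynomial time. A formula with $v$ variables and no repeated clauses has length $v^{O(1)}$. So we may take $\ell=O(\log v)$, which gives $n\le C\log_2v$ for a constant $C$, and $L=v^{O(1)}$. With $\varepsilon=1/(2C)$, the stated running time would decide 3-SAT in time $2^{\sqrt v}v^{O(1)}$.
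\end{proof}

\begin{remark}
The difficulty lies in meeting the degree bound. In every instance above, the leaf $Y^+(\mathbf 0)$ yields a nontrivial invariant defined in degree $2d+1$. On the other hand, relaxing the bound by a constant factor does not help. For any fixed integer $C\ge1$, run the construction with $Cd$ in place of $d$. This shows that it is NEXP-hard to distinguish positive instances of \Exact\ with bound $d$ from negative instances of \System\ with bound $Cd$.
\end{remark}

\subsection{Upper Bounds and Totally Real Varieties}

\begin{theorem}[Upper bounds]\label{upper}
Consider vector fields of degree at most a fixed $\delta$.
\begin{enumerate}
\item \Exact\ and \System\ can be decided in time $2^{N^{O(1)}}L^{O(1)}$. For $d\le n$ this is $2^{2^{O(n)}}L^{O(1)}$.
\item \TotReal\ and \Inside\ can be decided in time $(d+1)^{n^{O(1)}}L^{O(1)}$.
\item For fixed $d$, \TotReal\ belongs to $\exists\R$.
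\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ be as in Theorem~\ref{mult}.

1. A set defined in degree $d$ needs at most $N$ equations $g_i$. It is invariant exactly when
\begin{equation}\label{check}
\forall\bx\ \Bigl(\bigwedge_i g_i(\bx)=0\ \rightarrow\ \bigwedge_i\bigwedge_{j\le K}\Lie^jg_i(\bx)=0\Bigr).
\end{equation}
Quantify existentially over the coefficients of the $g_i$, not all zero, and over a common zero of the $g_i$. For \Exact\ use a single polynomial. The resulting sentence has blocks of at most $N^2+n$ and $n$ variables. It involves $(NK)^{O(1)}$ polynomials of degree $O(K)$. Since $n,d<N$, Theorem~\ref{renegar} gives the bound. If $d\le n$, then $N\le4^n$.

2. We first show that \TotReal\ holds exactly when some Darboux polynomial of degree at most $d$ changes sign. Necessity follows from Lemma~\ref{darboux}. Conversely, such a polynomial has an irreducible factor $p$ that changes sign. By Lemma~\ref{darboux}(2) and Theorem~\ref{sign}, $p$ is a witness for \TotReal.

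So \TotReal\ holds exactly when there are a polynomial $h$ of degree less than $\delta$, points $\ba,\bb\in\R^n$ and a number $c>0$ for which the system
\begin{equation}\label{cofactor}
\Lie g=hg,\qquad g(\ba)=1,\qquad g(\bb)=-c
\end{equation}
has a solution $g$ of degree at most $d$. Likewise, \Inside\ holds exactly when there is a point $\ba$ for which the system $\Lie^jg(\ba)=0$, $0\le j\le K$, has a nonzero solution $g$ of degree at most $d$.

Both systems are linear in the coefficients of $g$, and their matrices depend polynomially on only $n^{O(1)}$ other unknowns. The sizes of the matrices and the degrees of their entries are at most $(d+1)^{n^{O(1)}}$. Solvability is a condition on ranks. The rank of a real matrix $M$ is determined by which coefficients of the characteristic polynomial of $M^{\mathsf T}M$ vanish. These coefficients can be computed, as polynomials in the other unknowns, within the stated time. We obtain an existential sentence in $n^{O(1)}$ variables, and Theorem~\ref{renegar} applies.

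3. For fixed $d$, the system \eqref{cofactor} has polynomial size.
\end{proof}

Thus, for fields of degree at most $23$, neither \Exact\ nor \System\ reduces in polynomial time to \TotReal\ or \Inside\ unless $\mathrm{EXP}=\mathrm{NEXP}$. If the coefficients of the invariant are bounded as well, the complexity class is determined exactly.

\begin{corollary}\label{height}
Given a vector field of degree at most $23$, an integer $d$ in unary and an integer $H$ in binary, it is NEXP-complete to decide whether \Exact\ has a witness $g$ with integer coefficients of bit length at most $H$.
\end{corollary}
\begin{proof}
For membership, guess $g$. Then check nontriviality and \eqref{check} in exponential time by Theorem~\ref{renegar}.

For hardness, consider part 1 of the proof of Proposition~\ref{machine}. The coordinates of the points of $S$ are bounded by a constant and have the common denominator $\Gamma^{|w|+T}J^T$. Each coefficient of $\mathbf P$ is a signed sum of at most $T$ of them. By \eqref{Yeq} and \eqref{Xeq}, a nonzero multiple of $g$ has integer coefficients of bit length at most $(T+|w|)^C$, where $C$ depends only on the machine. Take this number as $H$.
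\end{proof}

\subsection{Templates of Fixed Degree}

For fixed $d$ the template has polynomial size. The same constructions show that \Exact\ becomes hard for a second quantifier block at $d=4$, the first degree in which sums of squares can express systems of quadrics.

\begin{theorem}[Fixed degree]\label{fixed}
Consider vector fields of degree at most $23$, and fix $d$.
\begin{enumerate}
\item \Exact\ is $\exists\forall\R$-hard if $d\ge4$, and \System\ is $\exists\forall\R$-hard if $d\ge2$.
\item \Exact\ is $\exists\R$-complete if $d\in\{2,3\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Consider a sentence $\exists\boldsymbol\theta\,\forall\by\,\psi(\boldsymbol\theta,\by)$ with $\psi$ quantifier-free. Form the graph that joins $(a_1,\boldsymbol\theta)$ to $(1-a_1,\boldsymbol\theta)$ whenever $\exists\by\,\neg\psi(\boldsymbol\theta,\by)$. Its safe components are the single vertices $(0,\boldsymbol\theta)$ with $\forall\by\,\psi(\boldsymbol\theta,\by)$. Apply Lemma~\ref{quartic}, and then Theorem~\ref{graphthm} with $6d$ in place of $d$. If the sentence is true, $\bG$ has a nonempty invariant in $\VR{A}$ defined in degree $6$. If it is false, $\bG$ has no such invariant defined in degree $6d$.

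Let $v$ be the embedding whose coordinates are all monomials of degrees $1$ through $6$. Its image is defined by quadrics. Let $\tilde A$ consist of these quadrics and the affine polynomials that pull back to the elements of $A$. The derivative along $\bG$ of a coordinate of $v$ has degree at most $13$, so it is a polynomial of degree at most $3$ in the coordinates of $v$. This gives a field $\tilde\bG$ of degree at most $3$ whose trajectories in the image of $v$ are the images of the trajectories of $\bG$.

The map $v$ carries sets defined in degree $6$ to sets defined in degree $2$. The preimage of a set defined in degree $d$ is defined in degree $6d$. Apply Theorem~\ref{confine} to $\tilde\bG$, $\tilde A$ and $d$. If the sentence is true, the resulting field has a nontrivial invariant defined by quadrics, and hence by one polynomial of degree at most $4$. If the sentence is false, the field has no nontrivial invariant defined in degree $d$.

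2. Let $g$ be a witness of degree at most $3$. If $g$ changes sign, then so does one of its irreducible factors, and that factor is a Darboux polynomial by Lemma~\ref{darboux}. Otherwise $g$ is a quadratic of constant sign, and $\VR{g}$ is an affine subspace. Conversely, every affine subspace is the zero set of a polynomial of degree at most $2$. So \Exact\ holds exactly when \TotReal\ holds or there is a nontrivial invariant affine subspace.

The latter means that there are a point $\bc$ and a matrix $P$ with $P^2=P\ne I$ such that $(I-P)\,\bF(\bc+P\bx)$ is identically zero. This is an existential condition of polynomial size. Together with Theorem~\ref{upper}(3), it gives membership in $\exists\R$.

For hardness, let $E$ have degree at most $4$, and apply Theorem~\ref{confine} with $\bG=0$ and $A=\{E\}$. If $E(\ba)=0$, the line $\{\ba\}\times\{0\}\times\R$ is invariant. If $E$ has no real zero, there is no nontrivial invariant defined in degree $d$. By Lemma~\ref{quartic}, deciding whether $E$ has a real zero is $\exists\R$-hard.
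\end{proof}

\section{Related Work}\label{related}

\subsection{Invariant Generation}

Template methods differ in what they ask of the template. Sankaranarayanan, Sipma and Manna \cite{SSM} impose sufficient algebraic conditions such as $\Lie g=hg$. Darboux polynomials of bounded degree are comparatively tractable, and Ch\`eze \cite{Che} gives polynomial-time algorithms for them in the plane. Ghorbal and Platzer \cite{GP} and Simmons and Platzer \cite{SP} obtain invariants inside the zero set of a template, whose equations may have much higher degree. Liu, Zhan and Zhao \cite{LZZ} give a necessary and sufficient invariance criterion, refined in \cite{GS}, and use quantifier elimination to find all members of a template that satisfy it.

Theorem~\ref{main} applies to any method that is complete in this last sense. It therefore limits any extension of $\rga$ that would select the invariant members of a template, whatever elimination procedure it uses. It is not a lower bound for \Inside.

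\subsection{Complexity}

The closest earlier lower bound that we know is the NP-hardness result of \cite{GP} quoted in \cite[Sect.~5.2]{SP}. Ahmadi, Majumdar and Tedrake \cite{AMT} prove that checking invariance of a \emph{given} ball or quartic sublevel set is NP-hard. Bournez \cite{Bou} obtains conditional obstructions to short or low-degree polynomial safety certificates. We know of no earlier NEXP-hardness or $\exists\forall\R$-hardness result for the existence of algebraic invariants of ODEs within a degree bound.

For discrete programs, Lahiri and Qadeer \cite{LQ} place template inference at the second level of the polynomial hierarchy. Theorem~\ref{fixed} is a continuous counterpart in which the reduction cannot choose the template. The idea of forcing an invariant of restricted shape to record a finite run also appears in Monniaux's undecidability proof for polyhedral invariants \cite{Mon}. There the discrete transitions are part of the program. An ODE has no such transitions, and Theorem~\ref{graphthm} creates them from the degree bound.

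\section{Conclusion}\label{conclusion}

For vector fields of bounded degree, singly exponential time suffices to decide whether a template contains a totally real invariant hypersurface, or whether the zero set of some nonzero member contains a trajectory. Deciding whether some member defines a nontrivial invariant is NEXP-hard, and under ETH its doubly exponential cost cannot be removed. So total reality, proposed in \cite{SP} as an aid to checking, also changes the complexity of generation unless $\mathrm{EXP}=\mathrm{NEXP}$.

Several questions remain. We have not optimized the constant $23$, and our proof does not cover quadratic fields. We have not shown that \Exact\ with unrestricted real coefficients belongs to NEXP, and we prove no upper bound matching Theorem~\ref{fixed}(1). Our upper bound for totally real invariants concerns a single equation only. Finally, the invariants in Proposition~\ref{machine} have exponentially many irreducible components, so it would be interesting to know whether asking for an irreducible invariant makes the search easier.

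\section{Appendix}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{indep}]
Every element of $R$ is uniquely a finite sum $\sum_jc_j(t)e^{jt}$ with polynomial coefficients $c_j$. We use two facts.

(a) A nonzero ideal of $R$ that is closed under $d/dt$ equals $R$. Indeed, a suitable product of operators $d/dt-j$ takes any nonzero element to a nonzero constant times some $e^{jt}$, which is a unit.

(b) Let $\alpha\in\R[t]$ be nonconstant, and let $\beta\in\R[t]$ be zero or of smaller degree than $\alpha$. If $c\in R$ satisfies $c'-\alpha c=\beta$, then $c=0$ and $\beta=0$. Indeed, if $c_j\ne0$, then the coefficient $c_j'+(j-\alpha)c_j$ of $e^{jt}$ on the left has degree at least $\deg\alpha$.

Let $I\subseteq R[Y_1,\dots,Y_k]$ be the ideal of relations among the $\eta_i$. It is proper and stable under the derivation
\[
D=\frac{d}{dt}+\sum_i(\alpha_iY_i+\beta_i)\frac{\partial}{\partial Y_i}.
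\]
Suppose $I\ne0$. Order monomials first by total degree and then lexicographically. Let $Y^\nu$ be the least leading monomial of a nonzero element of $I$. Write $\alpha\cdot\gamma=\sum_i\gamma_i\alpha_i$, and let $\mathbf e_j$ denote the $j$-th unit vector. For $f=\sum_\gamma f_\gamma Y^\gamma$, the coefficient of $Y^\gamma$ in $Df-(\alpha\cdot\nu)f$ is
\begin{equation}\label{coef}
f_\gamma'+\bigl(\alpha\cdot(\gamma-\nu)\bigr)f_\gamma+\sum_j(\gamma_j+1)\beta_jf_{\gamma+\mathbf e_j}.
\end{equation}

If $f\in I$ has no monomial above $Y^\nu$, then the same holds for $Df-(\alpha\cdot\nu)f\in I$, whose coefficient of $Y^\nu$ is $f_\nu'$. So the coefficients $f_\nu$ of such elements $f$ form a nonzero ideal of $R$ that is closed under $d/dt$. By (a) we can choose $f$ with $f_\nu=1$. Minimality of $Y^\nu$ then gives $Df-(\alpha\cdot\nu)f=0$, so all the expressions \eqref{coef} vanish.

Since $1\notin I$, we have $\nu\ne0$. Fix $i$ with $\nu_i>0$. For $j\ne i$ and $\gamma=\nu-\mathbf e_i+\mathbf e_j$, the sum in \eqref{coef} vanishes for reasons of degree. Hence $f_\gamma'-(\alpha_i-\alpha_j)f_\gamma=0$, and $f_\gamma=0$ by (b). For $\gamma=\nu-\mathbf e_i$, the vanishing of \eqref{coef} now reads
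\[
f_\gamma'-\alpha_if_\gamma=-\nu_i\beta_i .
\]
This contradicts (b), because $\beta_i\ne0$. Therefore $I=0$.
\end{proof}

\end{document}
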